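\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\Contexts}{\mathcal{C}}
\newcommand{\val}{\mathit{val}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Avg}{\mathsf{E}}

\title{From Contexts to Few Values: The Complexity of Finding Small Value-Based Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A value-based argumentation framework (VAF) explains varying defeats by varying orderings of a few shared values. Whether a context-dependent argumentation framework has a VAF representation is decidable in polynomial time, but the representation returned may use one value per argument. We ask how few values can be found efficiently. Suppose there are $k$ contexts and $v$ values suffice, and let $\Phi_k(v)=\binom{v}{1}+\dots+\binom{v}{k}$. For fixed $k$ and $v\ge 33$, we find a representation with at most $\Phi_k(v)$ values in polynomial time, and we prove that finding one with at most $\Phi_k(\lfloor v/33\rfloor)$ values is NP-hard. Unless P${}={}$NP, the best polynomial-time guarantee is therefore of order $v^k$ for each fixed $k$, which is what explaining every context separately already gives. For fixed $v$ and arbitrarily many contexts it is $2^{\Theta(v)}$. The lower bounds hold for acyclic attack relations, and even if the VAF only has to reproduce the extensions under grounded, complete, preferred, or stable semantics.
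\end{abstract}

\noindent\textbf{Keywords:} abstract argumentation $\cdot$ value-based argumentation $\cdot$ hardness of approximation

\section{Introduction}\label{sec:intro}

A Dung framework records which arguments attack which, and a semantics selects the acceptable sets \cite{dung1995}. Value-based argumentation frameworks (VAFs) account for different verdicts on the same record. Each argument promotes a value, and an attack fails for an audience that ranks the value of its target above that of its source \cite{benchCapon2003}. The appeal of this account is its economy: many disagreements about attacks are traced to the ranking of a few values.

Context-dependent argumentation frameworks (CDAFs) drop the account and keep the data. They list, for each context, the attacks that succeed \cite{sadowskiLens}. \citet{sadowskiContexts} asked when such data can be reproduced by a VAF, and gave a polynomial-time test. The test returns the \emph{finest} suitable partition of the arguments into values. On a representable CDAF with an acyclic attack relation, this partition gives every argument its own value. It shows that each context ranks the arguments consistently, but it identifies no value that two arguments share.

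This leaves three questions. First, if a few values do explain the contexts, can an efficient algorithm find them, or a set that is not much larger? Second, how does the answer depend on the number $k$ of contexts? If $v$ values suffice, one can explain each context alone and take tuples as values, at a cost of $v^k$; an algorithm that exploits what the contexts share might do far better. Third, does the task become easier if only the extensions have to be reproduced?

The closest earlier work is that of \citet{airiau2017} on rationalising a profile of frameworks by a VAF. They treat a bound on the number of values in polynomial time for one agent with complete preferences, and prove NP-completeness for profiles. Their reduction uses an unbounded number of agents, who are aware of different arguments. We know of no published hardness result for a fixed number of audiences over one set of arguments, and of no matching approximation bounds. Inverse problems for preference-based frameworks ask for a single ordering that yields a given labelling \cite{zaninotto2026}, so no values are shared between orderings. Outside argumentation, our question resembles the search for a small automaton consistent with given data \cite{pitt1993}, and it is close to promise constraint satisfaction \cite{barto2021}.

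Section~\ref{sec:algorithm} gives a geometric criterion and an algorithm, polynomial for fixed $v$, that finds at most $\Phi_k(v)=\sum_{j=1}^{k}\binom{v}{j}$ values whenever $v$ suffice. Section~\ref{sec:lower} proves that, for fixed $k$ and $\ell\ge2$, it is NP-hard to tell whether $(8\ell+3)k$ values reproduce every defeat or $\ell^k$ values are needed even for the extensions. Section~\ref{sec:landscape} shows that the two bounds match up to a factor of $33$ in $v$, whatever $k$ is. Section~\ref{sec:clock} proves an auxiliary colouring lemma by adapting the method of \cite{openai2026}. Section~\ref{sec:open} collects open problems.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. An \emph{argumentation framework} (AF) $\langle\Args,R\rangle$ is a finite digraph of arguments and attacks. A set of arguments is \emph{stable} if it contains no attack and attacks every argument outside it. An acyclic AF has exactly one stable set. This set is computable in polynomial time and is also the only grounded, complete, and preferred extension \cite{dung1995}. We call it \emph{the extension} of the AF.

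A VAF adds a finite set $V$ of values, an assignment $\val\colon\Args\to V$, and audiences, which are strict total orders on $V$. An attack $(a,b)$ \emph{fails} for the audience $\succ$ if $\val(b)\succ\val(a)$, and \emph{succeeds} otherwise.

\begin{definition}[\cite{sadowskiLens,sadowskiContexts}]
A \emph{CDAF} $D=\langle\Args,R,\Contexts,\delta\rangle$ consists of an AF, a non-empty finite set $\Contexts$ of contexts, and a function $\delta\colon\Contexts\times R\to\{0,1\}$. An attack is \emph{operative} in a context if $\delta$ gives it $1$ there, and \emph{suppressed} otherwise. The attacks operative in $c$ form the framework $AF_c$ on $\Args$.
\end{definition}

Throughout, $k=|\Contexts|$. We call $D$ \emph{acyclic} if $R$ is, and an attack \emph{permanent} if it is operative in every context.

\begin{definition}[value numbers]
Consider a VAF over $\langle\Args,R\rangle$ with an audience $\succ_c$ for each context $c$.
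\begin{itemize}
\item It is a \emph{representation} of $D$ if, for every $c$, the attacks that succeed for $\succ_c$ are those operative in $c$. The least number of values in a representation is $\nu(D)$, or $\infty$ if there is none.
\item For acyclic $D$, it is a \emph{realisation} of $D$ if, for every $c$, the attacks that succeed for $\succ_c$ form an AF with the same extension as $AF_c$. The least number of values in a realisation is $\nu^*(D)$.
\end{itemize}
\end{definition}

A representation of an acyclic CDAF is a realisation, so $\nu^*(D)\le\nu(D)$. We say that it is \emph{NP-hard to distinguish} two properties if a polynomial-time reduction maps satisfiable formulas to instances with the first property and unsatisfiable formulas to instances with the second.

\section{Small Representations and Their Algorithm}\label{sec:algorithm}

\subsection{The criterion}

A value has one rank in each context, so it can be drawn as a point with $k$ coordinates.

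\begin{definition}[placement]\label{def:placement}
A \emph{placement} of $D$ is a map $p\colon\Args\to\mathbb{R}^{\Contexts}$ such that the following hold for every attack $(a,b)$ and every context $c$.
\begin{itemize}
\item[(P1)] If $(a,b)$ is suppressed in $c$, then $p_c(a)<p_c(b)$.
\item[(P2)] If $(a,b)$ is operative in $c$, then $p_c(a)\ge p_c(b)$, and the inequality is strict unless $(a,b)$ is permanent.
\end{itemize}
Its \emph{size} is the number of distinct points $p(a)$.
\end{definition}

\begin{proposition}\label{prop:criterion}
The least size of a placement of $D$ is $\nu(D)$. A placement of size $v$ can be turned into a representation with $v$ values in polynomial time.
\end{proposition}

\begin{proof}
Given a representation with $v$ values, let $p_c(a)\in[v]$ be the rank of $\val(a)$ under $\succ_c$, counted from the bottom. This satisfies (P1) and the weak inequality in (P2). An attack that is not permanent fails somewhere, so its ends have different values, and hence different ranks in every context.

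Given a placement, take its points as values and put $\val=p$. Let $\succ_c$ compare points by coordinate $c$, and break ties by the lexicographic order of the whole vectors. Every strict inequality in (P1) and (P2) then gives the right outcome. If $(a,b)$ is permanent, then $p(a)\ge p(b)$ in all coordinates. So $p(a)=p(b)$, or $p(a)\succ_c p(b)$ for all $c$, and the attack always succeeds.
\end{proof}

The conditions for different coordinates are independent, and only the size couples them. Ignoring this coupling gives a baseline.

\begin{proposition}[separate explanations]\label{prop:baseline}
In polynomial time one can compute
\begin{itemize}
\item[(a)] for a CDAF with $\nu(D)<\infty$, a representation with at most $\nu(D)^k$ values;
\item[(b)] for an acyclic CDAF, a realisation with at most $(\nu^*(D)+1)^k$ values.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For each $c$, conditions (P1) and (P2) are difference constraints on $p_c$. A longest-path computation gives their pointwise least solution in the positive integers. The ranks of an optimal representation are a solution, so the least one has its range in $[\nu(D)]$. The resulting placement has size at most $\nu(D)^k$.

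(b) Let $E_c$ be the extension of $AF_c$. For $a\in E_c$, let $p_c(a)$ be the largest number of arguments on an $R$-path inside $E_c$ that ends in $a$. For $a\notin E_c$, let $p_c(a)=0$. Take the points as values, and let $\succ_c$ order them by coordinate $c$, breaking ties arbitrarily. Attacks inside $E_c$ fail and attacks leaving $E_c$ succeed, so $E_c$ is stable for $\succ_c$. In any realisation all attacks inside $E_c$ fail for $\succ_c$, so the values along a path inside $E_c$ are distinct. Hence $p_c(a)\le\nu^*(D)$.
\end{proof}

For $k=1$, part (a) is optimal, in line with the single-agent result of \cite{airiau2017}.

\subsection{The algorithm}

Algorithm~\ref{alg:few} improves on the baseline. It guesses the audiences, prunes the candidate values of each argument, and replaces each set of candidates by its coordinatewise minimum. This is an instance of the standard combination of arc consistency with a set function \cite{feder1998,dalmau1999}.

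\begin{algorithm}[h]
\caption{Representing a CDAF $D$ under the promise $\nu(D)\le v$}
\label{alg:few}
\begin{algorithmic}[1]
\State keep one context from each group of contexts with the same operative attacks
\If{more than $v!$ contexts remain} \Return failure \EndIf
\ForAll{families $(\tau_c)_c$ of permutations of $[v]$, one for each remaining context}
  \State give each $s\in[v]$ the point $\tau(s)=(\tau_c(s))_c$
  \State say that $(s,t)$ \emph{fits} $(a,b)\in R$ if $p(a)=\tau(s)$, $p(b)=\tau(t)$ satisfy (P1), (P2) for all $c$
  \State $S_a\gets[v]$ for every $a\in\Args$
  \Repeat
    \ForAll{$(a,b)\in R$}
      \State delete from $S_a$ each $s$ such that no $(s,t)$ with $t\in S_b$ fits $(a,b)$
      \State delete from $S_b$ each $t$ such that no $(s,t)$ with $s\in S_a$ fits $(a,b)$
    \EndFor
  \Until{nothing changes}
  \If{no $S_a$ is empty} \Return $p$, where $p_c(a)=\min\{\tau_c(s):s\in S_a\}$ \EndIf
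\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $v$. Given a CDAF $D$ with $\nu(D)\le v$ and any number $k$ of contexts, a representation with at most $\Phi_k(v)=\sum_{j=1}^k\binom{v}{j}$ values can be computed in polynomial time.
\end{theorem}

\begin{proof}
Contexts with the same operative attacks can share an audience, so the first line is harmless. There are $v!$ orders on $v$ values, so at most $v!$ contexts remain. The number of families tried is therefore bounded in terms of $v$, and each takes polynomial time.

Take a representation with value set $[v]$. When the $\tau_c$ are its rank functions, $\val(a)$ is never deleted from $S_a$. So the algorithm returns some $p$.

Any returned $p$ is a placement. Suppose an attack requires $p_c(a)<p_c(b)$, with $a$ and $b$ its ends in either order. Let $t\in S_b$ attain the minimum $p_c(b)$. Since $t$ was not deleted, some $s\in S_a$ has $\tau_c(s)<\tau_c(t)$, and so $p_c(a)<p_c(b)$. Weak inequalities are handled in the same way.

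To bound the size, choose for each $c$ an element of $S_a$ that attains $p_c(a)$. These elements form a non-empty subset of $[v]$ with at most $k$ members, and that subset determines $p(a)$. So $p$ has size at most $\Phi_k(v)$, and Proposition~\ref{prop:criterion} applies.
\end{proof}

We always have $\Phi_k(v)\le2^v-1$, and $\Phi_k(v)\le(\mathrm{e}v/k)^k$ when $v\ge k$.

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\ell\ge2$. On acyclic CDAFs with $k$ contexts, it is NP-hard to distinguish
\[
\nu(D)\le(8\ell+3)k \qquad\text{from}\qquad \nu^*(D)\ge\ell^k .
\]
\end{theorem}

We reduce from a problem on digraphs. An \emph{$N$-clock} of a digraph assigns a time $\theta(x)\in\mathbb{Z}_N$ to each vertex, so that $\theta(y)-\theta(x)\in\{1,2\}$ for every arc $x\to y$. A \emph{$K$-colouring} assigns one of $K$ colours to each vertex, so that the ends of every arc differ.

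\begin{lemma}[clock lemma]\label{lem:clock}
Fix $N\ge3$ and $K\ge1$. On acyclic digraphs, it is NP-hard to distinguish having an $N$-clock from having no $K$-colouring.
\end{lemma}

The lemma is proved in Section~\ref{sec:clock}. The reduction places a grid of $\ell^k$ arguments on every vertex. If the digraph has no colouring with few colours, some grid must carry $\ell^k$ different values. If it has a clock, the contexts take turns: at each time, the values have to record something about only one coordinate of the grid.

\subsection{The reduction}

Put $N=2k\ell$ and $K=(\ell^k)^{\ell^k}$, and let $G$ be an acyclic digraph. The CDAF $D_G$ has the contexts $\Contexts=\{0,\dots,k-1\}$ and three kinds of arguments:
\begin{itemize}
\item a \emph{grid argument} $a_{x,q}$ for each vertex $x$ and each $q\in[\ell]^{\Contexts}$;
\item a \emph{$c$-link} $b_{x,c,i}$ for each vertex $x$, context $c$, and $i\in[\ell]$;
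\item a \emph{guard} $g_c$ for each context $c$.
\end{itemize}
Table~\ref{tab:reduction} gives the attacks and the defeat function. Guards are unattacked, and a cycle through grid arguments and links would follow a closed walk in $G$. So $D_G$ is acyclic.

\begin{table}[h]
\caption{The attacks of $D_G$, for all vertices $x,y$, contexts $c$, grid points $q$, and $i\in[\ell]$.}
\label{tab:reduction}
\centering
\begin{tabular}{llll}
\toprule
 & Attack & Present if & Operative in context $d$ iff \\
\midrule
(R1) & $(a_{x,q},\,b_{x,c,i})$ & $q_c=i$ & $d>c$ \\
(R2) & $(b_{x,c,i},\,a_{y,q})$ & $x\to y$ and $q_c>i$ & $d<c$ \\
(R3) & $(g_c,\,b_{x,c,i})$ & always & $d\ne c$ \\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:clock} and the next two propositions.

\begin{proposition}\label{prop:sound}
If $G$ has no $K$-colouring, then $\nu^*(D_G)\ge\ell^k$.
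\end{proposition}

\begin{proof}
Let $E_c$ consist of all grid arguments, all guards, and the $c$-links. Every attack inside $E_c$ involves a $c$-link and is suppressed in $c$. Every other link is defeated in $c$ by its guard. So $E_c$ is stable, and it is the extension of $AF_c$.

Suppose a realisation has fewer than $\ell^k$ values. Label each vertex $x$ with the vector $(\val(a_{x,q}))_q$. There are at most $K$ such vectors, so some arc $x\to y$ satisfies $\val(a_{x,q})=\val(a_{y,q})$ for all $q$. (Labelling by vectors is the usual exponential-graph argument \cite{elzahar1985}.)

Take grid points $q\ne q'$. After exchanging them if necessary, $q_c<q'_c$ for some $c$. The attacks $(a_{x,q},b_{x,c,q_c})$ and $(b_{x,c,q_c},a_{y,q'})$ lie inside $E_c$, so both fail for $\succ_c$. Hence
\[
\val(a_{x,q'})=\val(a_{y,q'})\;\succ_c\;\val(b_{x,c,q_c})\;\succ_c\;\val(a_{x,q}).
\]
So the $\ell^k$ grid arguments of $x$ have pairwise different values, a contradiction.
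\end{proof}

\begin{proposition}\label{prop:complete}
If $G$ has an $N$-clock, then $\nu(D_G)\le(8\ell+3)k$.
\end{proposition}

\begin{proof}
We turn times into ranks by cutting the dial open. For $\vartheta\in\mathbb{Z}_N$ and an integer $\kappa$, let $H(\vartheta,\kappa)$ be the least integer that is at least $\kappa$ and congruent to $\vartheta$ modulo $N$. Then $H$ is non-decreasing in $\kappa$, and $H(\vartheta+j,\kappa+j)=H(\vartheta,\kappa)+j$. Let $\theta$ be the clock. For every arc $x\to y$, these two properties give
\begin{align}
\kappa'\ge\kappa+2 \quad&\Longrightarrow\quad H(\theta(y),\kappa')\ge H(\theta(x),\kappa)+1, \label{eq:up}\\
\kappa'\le\kappa \quad&\Longrightarrow\quad H(\theta(y),\kappa')\le H(\theta(x),\kappa)+2. \label{eq:down}
\end{align}
We use the cuts $\kappa(c,i)=2(\ell c+i)$. As $(c,i)$ runs through $\Contexts\times[\ell]$ in lexicographic order, they run through $2,4,\dots,N$. For each context $d$, define
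\begin{align*}
p_d(a_{x,q})&=H\bigl(\theta(x),\kappa(d,q_d)\bigr),\\
p_d(b_{x,c,i})&=H\bigl(\theta(x),\kappa(c,i)\bigr)+2(c-d)+\tfrac12,\\
p_d(g_c)&=\begin{cases}0&\text{if } d=c,\\ 3N&\text{otherwise.}\end{cases}
\end{align*}

\emph{The map $p$ is a placement.} Every attack involves a link. Fix a link $b=b_{x,c,i}$ and put $h=H(\theta(x),\kappa(c,i))$, so that $2\le h<2N$. The coordinate $p_d(b)$ is at least $h+\frac52$ for $d<c$, equals $h+\frac12$ for $d=c$, and is at most $h-\frac32$ for $d>c$.
\begin{itemize}
\item[(R1)] Let $a=a_{x,q}$ with $q_c=i$. For $d\le c$ we have $\kappa(d,q_d)\le\kappa(c,i)$, so $p_d(a)\le h<p_d(b)$. For $d>c$ we have $\kappa(d,q_d)>\kappa(c,i)$, so $p_d(a)\ge h>p_d(b)$.
\item[(R2)] Let $a=a_{y,q}$ with $x\to y$ and $q_c>i$. For $d\ge c$ we have $\kappa(d,q_d)\ge\kappa(c,i)+2$, so \eqref{eq:up} gives $p_d(b)<h+1\le p_d(a)$. For $d<c$, \eqref{eq:down} gives $p_d(b)>h+2\ge p_d(a)$.
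\item[(R3)] We have $p_c(g_c)=0<p_c(b)$. For $d\ne c$ we have $p_d(g_c)=3N>2N+2k>p_d(b)$.
\end{itemize}
In each case the attacker is strictly higher where the attack is operative, and strictly lower where it is suppressed.

\emph{The size of $p$.} Write $\theta(x)$ as $\vartheta\in\{0,\dots,N-1\}$, and let $j=\lfloor\vartheta/(2\ell)\rfloor$. For each of our cuts $\kappa$, the number $H(\vartheta,\kappa)$ is $\vartheta$ if $\kappa\le\vartheta$, and $\vartheta+N$ otherwise. So $p_d(a_{x,q})=\vartheta$ for all $d<j$ and $p_d(a_{x,q})=\vartheta+N$ for all $d>j$, whatever $q$ is. Coordinate $j$ has two possibilities. The grid arguments therefore occupy at most $2N$ points.

The point of a link is determined by the integer $h+2c$, which lies in $[2N+2k]$. In particular, the links of all contexts draw on one common set of $2N+2k$ points. The guards occupy $k$ points. The total is at most $4N+3k=(8\ell+3)k$, and Proposition~\ref{prop:criterion} applies.
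\end{proof}

\paragraph{Other conventions.} Proposition~\ref{prop:sound} uses only that audiences are transitive and irreflexive. So Theorem~\ref{thm:lower} also holds when audiences may be strict partial orders. For representations, the gap also survives if suppressed attacks are inverted rather than deleted. Add to $D_G$ the converse of every attack, operative exactly where the original is suppressed. The two readings then induce the same frameworks. All inequalities above are strict, so $p$ remains a placement, and every representation of the enlarged CDAF is one of $D_G$.

\subsection{A worked instance}

Let $k=\ell=2$, so $N=8$. Context $0$ has the cuts $2$ and $4$, and context $1$ has the cuts $6$ and $8$. Table~\ref{tab:worked} shows the points of one grid at three times. At time $3$ the values record only $q_0$, at time $6$ only $q_1$, and at time $5$ neither.

\begin{table}[h]
\caption{The points $p(a_{x,q})$ for $k=\ell=2$.}
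\label{tab:worked}
\centering
\begin{tabular}{lcccc}
\toprule
 & $q=(1,1)$ & $q=(1,2)$ & $q=(2,1)$ & $q=(2,2)$ \\
\midrule
$\theta(x)=3$ & $(3,11)$ & $(3,11)$ & $(11,11)$ & $(11,11)$ \\
$\theta(x)=5$ & $(5,13)$ & $(5,13)$ & $(5,13)$ & $(5,13)$ \\
$\theta(x)=6$ & $(6,6)$ & $(6,14)$ & $(6,6)$ & $(6,14)$ \\
\bottomrule
\end{tabular}
\end{table}

Take an arc $x\to y$ from time $3$ to time $5$. The attack path $a_{x,(1,2)},\ b_{x,0,1},\ a_{y,(2,1)}$ receives the points $(3,11)$, $(3.5,1.5)$, $(5,13)$. In context $0$ the ranks rise, so both attacks fail. In context $1$ the link lies below both ends, so the first attack succeeds and the second fails. This is what Table~\ref{tab:reduction} prescribes.

\section{The Approximation Landscape}\label{sec:landscape}

Theorem~\ref{thm:lower} also excludes search algorithms. Suppose a polynomial-time algorithm finds a realisation with fewer than $\ell^k$ values whenever $D$ is acyclic, has $k$ contexts, and satisfies $\nu(D)\le(8\ell+3)k$. Run it, within its time bound, on the output of the reduction, and check whether the result is such a realisation. This decides satisfiability. Choosing $\ell$ suitably gives our main result.

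\begin{theorem}[threshold]\label{thm:threshold}
Fix $k\ge1$ and $v\ge33$, and consider CDAFs $D$ with $k$ contexts and $\nu(D)\le v$.
\begin{itemize}
\item[(a)] A representation with at most $\Phi_k(v)$ values can be found in polynomial time.
\item[(b)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds one with at most $\Phi_k(\lfloor v/33\rfloor)$ values. This holds even if $D$ is acyclic and only a realisation is required.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper}. For (b), let $u=\lfloor v/33\rfloor$.

If $u\ge k$, take $\ell=\lfloor \mathrm{e}u/k\rfloor+1$. Then $\ell^k>(\mathrm{e}u/k)^k\ge\Phi_k(u)$, and
\[
(8\ell+3)k\le 8\mathrm{e}u+11k\le(8\mathrm{e}+11)u\le33u\le v .
\]
If $u<k$, apply Theorem~\ref{thm:lower} with $u$ contexts and $\ell=2$. The two bounds are $19u\le v$ and $2^u>\Phi_k(u)$. Then duplicate a context until there are $k$, which changes neither $\nu$ nor $\nu^*$.
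\end{proof}

Part (b) is informative when $\Phi_k(\lfloor v/33\rfloor)\ge v$, since the requested VAF is then known to exist. This is the case for all $k\ge2$ once $v$ exceeds an absolute constant. Three special cases follow, and Table~\ref{tab:landscape} summarises the bounds.

\begin{corollary}\label{cor:cases}
\leavevmode
\begin{itemize}
\item[(a)] Fix $k\ge2$ and a non-decreasing function $f$ with $f(v)=o(v^k)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds, for every representable acyclic CDAF with $k$ contexts, a realisation with at most $f(\nu(D))$ values.
\item[(b)] Fix $v\ge19$ and leave $k$ unrestricted. If $\nu(D)\le v$, a representation with fewer than $2^v$ values can be found in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, this cannot be improved to fewer than $2^{\lfloor v/19\rfloor}$.
\item[(c)] For all fixed $k\ge2$ and $v\ge300$, deciding whether a CDAF with $k$ contexts has $\nu(D)\le v$ is NP-complete.
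\end{itemize}
\end{corollary}

\begin{proof}
For (a), choose $\ell$ with $f((8\ell+3)k)<\ell^k$. For (b), use Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $\ell=2$ and $\lfloor v/19\rfloor$ contexts. For (c), a representation is a certificate. For hardness take two contexts, duplicated as needed, and $\ell=\lfloor(v-6)/16\rfloor\ge18$. Then $16\ell+6\le v\le16\ell+21<\ell^2$.
\end{proof}

By (a), already two contexts rule out every constant approximation ratio, unless $\mathrm{P}=\mathrm{NP}$. Since $\nu^*\le\nu$, part (a) also shows that the exponent $k$ is optimal in both parts of Proposition~\ref{prop:baseline}.

\begin{table}[h]
\caption{Numbers of values that a polynomial-time algorithm can guarantee for $k$ contexts when $v$ values suffice for the stated task.}
\label{tab:landscape}
\centering
\begin{tabular}{llll}
\toprule
Task & Fixed & Achievable & Not achievable unless P${}={}$NP \\
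\midrule
Representation & $k$, and $v\ge33$ & $\Phi_k(v)$ & $\Phi_k(\lfloor v/33\rfloor)$ \\
Representation & $k\ge2$ & $v^k$ & $o(v^k)$ \\
Representation & $v\ge19$ & $2^v-1$ & $2^{\lfloor v/19\rfloor}-1$ \\
Realisation, acyclic $D$ & $k\ge2$ & $(v+1)^k$ & $o(v^k)$ \\
\bottomrule
\end{tabular}
\end{table}

\section{The Clock Lemma and Its Proof}\label{sec:clock}

It is NP-hard to colour a three-colourable graph with any constant number of colours \cite{openai2026}. We cannot use this as a black box, because a three-colouring does not supply a clock. We adapt the method instead. The use of circle-valued tables over Label Cover, shortest-path distances, and Austin's junta theorem follows \cite{openai2026}. To compare the resulting lists of labels we use the topological Radon theorem; for earlier uses of topology in colouring hardness, see \cite{dinur2005,krokhin2023}. The proof relies only on the three facts stated next.

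\subsection{Tools}

A \emph{Label Cover} instance over an alphabet $\Sigma$ has disjoint vertex sets $U$ and $W$ and a non-empty multiset of edges $e=(u,w)\in U\times W$, each with a map $\pi_e\colon\Sigma\to\Sigma$. A labelling $\lab\colon U\cup W\to\Sigma$ satisfies $e$ if $\pi_e(\lab(u))=\lab(w)$.

\begin{fact}[\cite{arora1998,raz1998}]\label{fact:lc}
For every $\eta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where no labelling satisfies more than an $\eta$ fraction.
\end{fact}

Let $\T=\mathbb{R}/\mathbb{Z}$. Finite powers of $\T$ and of $[0,1]$ carry the uniform measure and the maximum metric.

\begin{fact}[{\cite[Theorem 1.1]{austin2016}}]\label{fact:junta}
For all $\lambda,\varepsilon>0$ there is a $J$ with the following property. For every $n$, every $\lambda$-Lipschitz real function on $\T^n$ or $[0,1]^n$ is within $\varepsilon$, in $L^1$, of its conditional expectation given some set of at most $J$ coordinates.
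\end{fact}

\begin{fact}[\cite{bajmoczy1979}]\label{fact:radon}
Every continuous map from a simplex with $n+2$ vertices to $\mathbb{R}^n$ takes the same value at two points that lie in disjoint faces.
\end{fact}

Fix $N$ and $K$, and put $\rho=1/(2N)$ and $s=3/(2N)$. For a map $h$ into $\mathbb{R}^K$, let $\|h\|=(\mathbb{E}|h|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm. Call $h$ \emph{$\lambda$-Lipschitz} if each component is. Apply Fact~\ref{fact:junta} to each component with error $\varepsilon^2/K$, and use $x^2\le|x|$ for $|x|\le1$. This gives an integer $J(\lambda,\varepsilon)\ge1$ such that every $\lambda$-Lipschitz map $h$ into $[0,1]^K$ satisfies $\|h-h'\|\le\varepsilon$ for some $h'$ that depends on at most $J(\lambda,\varepsilon)$ coordinates.

Let $L$ be finite and $h\colon\T^L\to\mathbb{R}^K$. For $\alpha\in L$, let $\Avg_\alpha$ average over coordinate $\alpha$, and define the \emph{influence} $\iota_\alpha(h)=\|h-\Avg_\alpha h\|$. It is the distance from $h$ to the maps that ignore coordinate $\alpha$. In particular, $|\iota_\alpha(h)-\iota_\alpha(h')|\le\|h-h'\|$. We write $y+s$ for the result of adding $s$ to every coordinate of $y$.

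\begin{lemma}\label{lem:influence}
There are $\gamma>0$ and an integer $\Delta$, depending only on $N$ and $K$, with the following property. If $h\colon\T^L\to[0,1]^K$ is $1$-Lipschitz and $|h(y+s)-h(y)|\ge\rho/2$ for all $y$, then at least one and at most $\Delta$ coordinates have $\iota_\alpha(h)>\gamma$.
\end{lemma}

\begin{proof}
Put $J_0=J(1,\rho/8)$, $\gamma=\rho/(16J_0)$, and $\Delta=J(1,\gamma)$. The map $h$ is within $\gamma$ of a map on at most $\Delta$ coordinates, and every other coordinate has influence at most $\gamma$.

Now take $h'$ with $\|h-h'\|\le\rho/8$ that depends on a set $B$ of at most $J_0$ coordinates. Let $\Avg_B$ average over all of $B$, so that $\Avg_Bh'$ is constant. Adding $s$ preserves the measure, so $\rho/2\le\|h(\cdot+s)-h\|\le2\|h-\Avg_Bh'\|$. Averaging does not increase norms, so telescoping over $B$ gives
\[
\rho/4\le\|h-\Avg_Bh\|+\|\Avg_B(h-h')\|\le\sum_{\alpha\in B}\iota_\alpha(h)+\rho/8 .
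\]
Hence some influence is at least $2\gamma$.
\end{proof}

\subsection{The construction}

We first prove Lemma~\ref{lem:clock} for digraphs that may have cycles and loops. Choose constants in the following order.
\begin{enumerate}
\item Let $r=2\Delta+2$ and $\Omega=\{t\in[0,1]^r:\max_i t_i=1\}$. The \emph{support} of $t$ is $\{i:t_i>0\}$.
\item Let $\mu=\lceil2r\sqrt K/\gamma\rceil$. Let $\Omega_0$ consist of the points of $\Omega$ whose coordinates are multiples of $1/\mu$.
\item Let $\varepsilon=\gamma/(4\sqrt{|\Omega_0|})$ and $J_1=J(r,\varepsilon)$.
\item Let $M\ge\sqrt K/\varepsilon$ be a multiple of $4N$, and let $\T_M\subseteq\T$ consist of the multiples of $1/M$.
\item Let $0<\eta<(|\Omega_0|J_1)^{-2}$, and take $\Sigma$ from Fact~\ref{fact:lc}.
\end{enumerate}

Take a Label Cover instance over $\Sigma$. A \emph{slot} is a non-empty subset of $[r]$. A \emph{question} $Q$ puts a vertex $Q_I\in U\cup W$ in each slot $I$. Let $L$ be the set of tuples with one letter of $\Sigma$ in each slot. A \emph{projection from $Q$ to $Q'$} is a map $\pi\colon L\to L$ that acts slot by slot: in slot $I$, either $Q_I=Q'_I$ and it acts as the identity, or it acts as $\pi_e$ for an edge $e=(Q_I,Q'_I)$.

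The vertices of our digraph are the pairs $(Q,f)$ with $f\in\T_M^L$. To define the arcs, first form an undirected weighted graph on these pairs:
\begin{itemize}
\item join $(Q,f)$ and $(Q,g)$, with length equal to the distance from $f$ to $g$ in $\T^L$;
\item join $(Q,g\circ\pi)$ and $(Q',g)$, with length $0$, for every projection $\pi$ from $Q$ to $Q'$.
\end{itemize}
Let $\dist$ be its shortest-path distance, which may be infinite. The digraph has an arc from $(Q,f)$ to a vertex $x$ iff $\dist((Q,f+s),x)\le\rho$. The number of slots, $|L|$, and $M$ are constants, so the construction takes polynomial time.

\paragraph{A satisfying labelling gives a clock.} Let $\lab$ satisfy all edges, and let $\lab(Q)\in L$ list the labels of the vertices of $Q$. Put $\varphi(Q,f)=f(\lab(Q))\in\T$. A projection from $Q$ to $Q'$ sends $\lab(Q)$ to $\lab(Q')$, so $\varphi$ agrees across joins of the second kind. Across a join of the first kind it changes by at most the length. Along an arc, $\varphi$ therefore advances by an amount in $[s-\rho,s+\rho]=[1/N,2/N]$. So $\lfloor N\varphi\rfloor \bmod N$ is an $N$-clock.

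\subsection{Soundness}

Suppose that no labelling satisfies more than an $\eta$ fraction of the edges, and that the digraph has a $K$-colouring with classes $X_1,\dots,X_K$. We derive a contradiction.

\paragraph{From the colouring to Lipschitz maps.} For $f\in\T_M^L$, put
\[
F_Q(f)=\bigl(\min\{\rho,\dist((Q,f),X_j)\}\bigr)_{j\in[K]},
\]
where the distance to an empty class is infinite. This map is $1$-Lipschitz, and $F_Q(g\circ\pi)=F_{Q'}(g)$ for every projection $\pi$ from $Q$ to $Q'$. If $(Q,f)$ has colour $j$, then component $j$ is $0$ at $f$. It is $\rho$ at $f+s$, because every vertex within $\rho$ of $(Q,f+s)$ receives an arc from $(Q,f)$.

Extend each component of $F_Q$ to a $1$-Lipschitz function from $\T^L$ to $[0,\rho]$; real Lipschitz functions always extend, and truncation restores the range. Every $g\in\T^L$ is within $1/(2M)$ of some $g'\in\T_M^L$. The points $g'\circ\pi$ and $g'+s$ of $\T_M^L$ are then within $1/(2M)$ of $g\circ\pi$ and $g+s$. So, for all $g\in\T^L$ and all projections $\pi$ from $Q$ to $Q'$,
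\begin{align}
|F_Q(g\circ\pi)-F_{Q'}(g)|&\le\sqrt K/M\le\varepsilon, \label{eq:consistent}\\
|F_Q(g+s)-F_Q(g)|&\ge\rho-1/M\ge\rho/2. \label{eq:moves}
\end{align}

\paragraph{Lists of labels.} Choose an edge $e_I=(u_I,w_I)$ for each slot $I$. For $S\subseteq[r]$, let $Q^S$ be the question with $u_I$ in the slots that meet $S$, and $w_I$ in the others. For $S'\subseteq S$, let $\pi_{S,S'}$ act as $\pi_{e_I}$ in the slots that meet $S$ but not $S'$, and as the identity elsewhere. It is a projection from $Q^S$ to $Q^{S'}$, and $\pi_{S,S''}=\pi_{S',S''}\circ\pi_{S,S'}$ for $S''\subseteq S'\subseteq S$.

For $t\in\Omega_0$ with support $S$, define a map of $z=(z_i)_{i\in S}$, where $z_i\in[0,1]^L$, by
\[
\Gamma_t(z)=F_{Q^S}\Bigl(\sum_{i\in S}t_i\,(z_i\circ\pi_{S,\{i\}})\bmod1\Bigr).
\]
It is $r$-Lipschitz. So $\|\Gamma_t-\Gamma'_t\|\le\varepsilon$ for some $\Gamma'_t$ that depends on a set $B_t\subseteq S\times L$ of at most $J_1$ coordinates. We choose $\Gamma'_t$ and $B_t$ by a fixed rule that looks only at the map $\Gamma_t$. Define the list
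\[
\Lambda_t=\{\pi_{\{i\},\emptyset}(\alpha):(i,\alpha)\in B_t\}\subseteq L .
\]
Say that $t,t'\in\Omega_0$ \emph{collide} if their supports are disjoint and $\Lambda_t\cap\Lambda_{t'}\ne\emptyset$. The next two lemmas, proved under the assumptions of this subsection, contradict each other.

\begin{lemma}\label{lem:nocollision}
For some choice of the edges $e_I$, no pair collides.
\end{lemma}

\begin{proof}
Choose the edges independently and uniformly. Fix $t,t'$ with disjoint supports $S,S'$, and condition on all edges except the edge $e_S$ in slot $S$.

In slot $S$, the question $Q^S$ holds $u_S$ and the question $Q^{S'}$ holds $w_S$. All projections in the definitions of $\Gamma_t$ and $\Gamma_{t'}$ act as the identity in that slot. So $B_t$ depends only on $u_S$, and $B_{t'}$ depends only on $w_S$. Give $u_S$ the candidate labels $\{\alpha_S:(i,\alpha)\in B_t\}$, and give $w_S$ the candidate labels $\{\alpha_S:(i,\alpha)\in B_{t'}\}$.

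In slot $S$, the map $\pi_{\{i\},\emptyset}$ acts as $\pi_{e_S}$ for $i\in S$ and as the identity for $i\in S'$. So if $t$ and $t'$ collide, some pair of candidates satisfies $e_S$. Let each vertex pick one of its candidates at random, or any label if it has none. Every edge that causes a collision is then satisfied with probability at least $J_1^{-2}$. The fraction of such edges is therefore at most $J_1^2\eta$. Summing over all pairs $t,t'$, the probability of a collision is at most $|\Omega_0|^2J_1^2\eta<1$.
\end{proof}

\begin{lemma}\label{lem:collision}
For every choice of the edges $e_I$, some pair collides.
\end{lemma}

\begin{proof}
For $t\in\Omega$ and $z=(z_1,\dots,z_r)$ with $z_i\in[0,1]^L$, define a map of $y\in\T^L$ by
\[
h_{t,z}(y)=F_{Q^{[r]}}\Bigl(y\circ\pi_{[r],\emptyset}+\sum_{i=1}^r t_i\,(z_i\circ\pi_{[r],\{i\}})\bmod 1\Bigr).
\]
It is $1$-Lipschitz, and by \eqref{eq:moves} it satisfies the hypothesis of Lemma~\ref{lem:influence}.

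\emph{Step 1: choosing $z$.} Let $t\in\Omega_0$ have support $S$, and pick $j$ with $t_j=1$. Let $z^y$ arise from $(z_i)_{i\in S}$ by replacing $z_j$ with $z_j+y\circ\pi_{\{j\},\emptyset}$, reduced modulo $1$. Since $t_j=1$, the argument of $F_{Q^{[r]}}$ above equals
\[
\Bigl(\sum_{i\in S}t_i\,(z^y_i\circ\pi_{S,\{i\}})\Bigr)\circ\pi_{[r],S} \pmod 1 .
\]
So \eqref{eq:consistent} gives $|h_{t,z}(y)-\Gamma_t(z^y)|\le\varepsilon$. Put $h'_{t,z}(y)=\Gamma'_t(z^y)$. This map depends only on the coordinates of $y$ in $\Lambda_t$. For each fixed $y$, if $z$ is uniform then so is $z^y$. By the triangle inequality in $L^2$,
\[
\mathbb{E}_z\|h_{t,z}-h'_{t,z}\|^2\le(2\varepsilon)^2 .
\]
The sum of these expectations over $t\in\Omega_0$ is at most $4\varepsilon^2|\Omega_0|=\gamma^2/4$. So we can fix one $z$ with $\|h_{t,z}-h'_{t,z}\|\le\gamma/2$ for all $t\in\Omega_0$. Write $h_t=h_{t,z}$ from now on. Then $\iota_\alpha(h_t)\le\gamma/2$ whenever $t\in\Omega_0$ and $\alpha\notin\Lambda_t$.

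\emph{Step 2: passing to all of $\Omega$.} For $t\in\Omega$, round each coordinate up to a multiple of $1/\mu$. This gives $\hat t\in\Omega_0$ with the same support, and $\|h_t-h_{\hat t}\|\le r\sqrt K/\mu\le\gamma/2$. Hence
\begin{equation}\label{eq:list}
\iota_\alpha(h_t)>\gamma\quad\Longrightarrow\quad\alpha\in\Lambda_{\hat t}.
\end{equation}

\emph{Step 3: applying Radon's theorem.} Put $\omega_\alpha(t)=\max\{0,\iota_\alpha(h_t)-\gamma\}$. These weights are continuous in $t$. By Lemma~\ref{lem:influence}, for each $t$ at least one and at most $\Delta$ of them are positive. Choose distinct reals $n_\alpha$ for $\alpha\in L$, and let $\xi_\alpha=(1,n_\alpha,\dots,n_\alpha^{2\Delta-1})$. Any $2\Delta$ or fewer of these vectors are linearly independent. Consider
\[
\Psi\colon\Omega\to\mathbb{R}^{2\Delta},\qquad \Psi(t)=\sum_{\alpha\in L}\omega_\alpha(t)\,\xi_\alpha .
\]
The map $t\mapsto t/\sum_it_i$ is a homeomorphism from $\Omega$ to the simplex with $r=2\Delta+2$ vertices, and it preserves supports. By Fact~\ref{fact:radon}, there are $t,t'$ with disjoint supports and $\Psi(t)=\Psi(t')$. This equation involves at most $2\Delta$ of the vectors $\xi_\alpha$, so $\omega_\alpha(t)=\omega_\alpha(t')$ for all $\alpha$. Take an $\alpha$ for which this weight is positive. By \eqref{eq:list}, $\alpha\in\Lambda_{\hat t}\cap\Lambda_{\hat t'}$, so $\hat t$ and $\hat t'$ collide.
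\end{proof}

This proves Lemma~\ref{lem:clock} without the acyclicity requirement.

\paragraph{Removing cycles.} Apply what we have proved with $K^{K+1}$ colours, obtaining a digraph $G$. Let $G'$ have the vertices $(x,i)$ with $0\le i\le K$, and an arc $(x,i)\to(y,j)$ whenever $x\to y$ and $i<j$. Then $G'$ is acyclic, and it inherits any clock of $G$. Suppose $G'$ has a $K$-colouring, and label $x$ with the vector of colours of $(x,0),\dots,(x,K)$. Every such vector has equal entries at some positions $i<j$. If the ends of an arc $x\to y$ had the same vector, then $(x,i)$ and $(y,j)$ would have the same colour. So the vectors form a $K^{K+1}$-colouring of $G$. This completes the proof of Lemma~\ref{lem:clock}. \qed

\section{Open Problems}\label{sec:open}

The main quantitative question is the factor $33$ in Theorem~\ref{thm:threshold}. For two contexts the best guarantee is quadratic in $v$ unless $\mathrm{P}=\mathrm{NP}$, and its leading coefficient is open. So is the least $v$ for which the exact problem is NP-complete. Our hardness results fix $v$, and the reduction has very large constants; they do not determine the best approximation ratio as a function of the number of arguments, and they say little about instances of practical size. When the promise is only that $v$ values reproduce the extensions, we have matching exponents for acyclic frameworks and fixed $k$, but no analogue of the bound $2^v-1$ for unrestricted $k$. Finally, it would be useful to identify conditions on the attack graph, or on the variety of the contexts, under which the values can be recovered efficiently.

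\section{Conclusion}\label{sec:conclusion}

Deciding whether contexts can be read as audiences is easy, while finding a small set of values for those audiences is hard. For fixed $k$ and $v$, the number of values that polynomial time can guarantee is $\binom v1+\dots+\binom vk$, up to a constant factor in $v$ and unless $\mathrm{P}=\mathrm{NP}$. With a fixed number of contexts, no efficient method improves in the worst case on the order of growth obtained by explaining each context separately. This remains so when the attack relation is acyclic and only the extensions have to be matched.

\begin{thebibliography}{99}

\bibitem[Dung(1995)]{dung1995}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem[Bench-Capon(2003)]{benchCapon2003}
T.~J.~M. Bench-Capon.
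Persuasion in practical argument using value-based argumentation frameworks.
\emph{Journal of Logic and Computation}, 13(3):429--448, 2003.

\bibitem[Sadowski and Chudziak(2026a)]{sadowskiLens}
A.~Sadowski and J.~A. Chudziak.
Choosing the lens: Strategic perspective activation in context-dependent argumentation.
arXiv:2605.31581, 2026.

\bibitem[Sadowski and Chudziak(2026b)]{sadowskiContexts}
A.~Sadowski and J.~A. Chudziak.
From contexts to values: Context-dependent defeat in abstract argumentation.
arXiv:2608.15536, 2026.

\bibitem[Airiau et~al.(2017)]{airiau2017}
S.~Airiau, E.~Bonzon, U.~Endriss, N.~Maudet, and J.~Rossit.
Rationalisation of profiles of abstract argumentation frameworks: Characterisation and complexity.
\emph{Journal of Artificial Intelligence Research}, 60:149--177, 2017.

\bibitem[Zaninotto et~al.(2026)]{zaninotto2026}
A.~Zaninotto, B.~Yun, N.~Oren, and S.~Vesic.
On the existence of an inverse solution for preference-based reductions in argumentation.
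arXiv:2604.22958, 2026.

\bibitem[Pitt and Warmuth(1993)]{pitt1993}
L.~Pitt and M.~K. Warmuth.
The minimum consistent DFA problem cannot be approximated within any polynomial.
\emph{Journal of the ACM}, 40(1):95--142, 1993.

\bibitem[Barto et~al.(2021)]{barto2021}
L.~Barto, J.~Bul\'{\i}n, A.~Krokhin, and J.~Opr\v{s}al.
Algebraic approach to promise constraint satisfaction.
\emph{Journal of the ACM}, 68(4), 2021.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI.
Hardness of finding large independent sets in three-colorable graphs.
Preprint, \url{https://github.com/openai/math}, September 2026.

\bibitem[Feder and Vardi(1998)]{feder1998}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory.
\emph{SIAM Journal on Computing}, 28(1):57--104, 1998.

\bibitem[Dalmau and Pearson(1999)]{dalmau1999}
V.~Dalmau and J.~Pearson.
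Closure functions and width 1 problems.
In \emph{Principles and Practice of Constraint Programming}, pages 159--173, 1999.

\bibitem[El-Zahar and Sauer(1985)]{elzahar1985}
M.~El-Zahar and N.~Sauer.
The chromatic number of the product of two 4-chromatic graphs is 4.
\emph{Combinatorica}, 5(2):121--126, 1985.

\bibitem[Dinur et~al.(2005)]{dinur2005}
I.~Dinur, O.~Regev, and C.~Smyth.
The hardness of 3-uniform hypergraph coloring.
\emph{Combinatorica}, 25(5):519--535, 2005.

\bibitem[Krokhin et~al.(2023)]{krokhin2023}
A.~Krokhin, J.~Opr\v{s}al, M.~Wrochna, and S.~\v{Z}ivn\'{y}.
Topology and adjunction in promise constraint satisfaction.
\emph{SIAM Journal on Computing}, 52(1):38--79, 2023.

\bibitem[Arora et~al.(1998)]{arora1998}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555, 1998.

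\bibitem[Raz(1998)]{raz1998}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem[Austin(2016)]{austin2016}
T.~Austin.
On the failure of concentration for the $\ell_\infty$-ball.
\emph{Israel Journal of Mathematics}, 211:221--238, 2016. arXiv:1309.3315.

\bibitem[Bajm\'{o}czy and B\'{a}r\'{a}ny(1979)]{bajmoczy1979}
E.~G. Bajm\'{o}czy and I.~B\'{a}r\'{a}ny.
On a common generalization of Borsuk's and Radon's theorem.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 34:347--350, 1979.

\end{thebibliography}

\end{document}
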